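\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{solution}{\begin{proof}[Solution]}{\end{proof}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{\textbf{Group-Sparse Static Feedback Linear-Quadratic Control of Many Identical Agents:\\ A Nearly Sharp Threshold for Computable Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sparse feedback linear-quadratic (SF-LQ) problem with static gains for a large population of identical, dynamically decoupled agents. A link between two agents has the same price as a link inside one. If an agent has $t$ groups of states, then designing for one agent and copying the design comes within a factor $t$ of the optimal cost per agent. This factor is tight, already for two agents. Our main result is that, in the worst case, no algorithm does much better, whatever its running time. For an absolute constant $c$, the limiting optimal cost per agent cannot be computed within a factor $t/(\log t)^c$, even for open-loop stable agents with scalar groups. Planar communication graphs, and lattice links of any computably bounded range, can lose the same factor. For a fixed communication topology with two stations that serve all agents, the cost per agent cannot be computed within a factor $2^{n^{1/c}}$, where $n$ is the state dimension of an agent. The agents we construct are ill-conditioned. The proofs combine an undecidability theorem of Bowen, Chapman and Vidick with a lemma that turns approximate solutions of matrix equations of norm up to $\Lambda$ into orthogonal ones, using only polylogarithmically many additional norm bounds.
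\end{abstract}

\section{Introduction}

Communication is a scarce resource in the control of large systems. A standard way to economize on it is to forbid, or to charge for, the nonzero blocks of the feedback gain. Consider the system
\begin{equation}\label{system}
\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and static feedback $u=-Kx$. Let $\mathcal S$ be the set of stabilizing gains. For $K\in\mathcal S$, the linear-quadratic (LQ) cost is
\[
J(K)=\|H\|_{\mathcal H_2}^2,\qquad H(s)=(C-DK)(sI-A+B_2K)^{-1}B_1 .
\]
Feng, Li and Ni \cite{FLN1} treat two problems in one framework:
\begin{align}
&\min_{K\in\mathcal S}~J(K)\quad\text{s.t. }K_{ij}=0\text{ for }(i,j)\in\mathbf U,\label{dft}\\
&\min_{K\in\mathcal S}~J(K)+\gamma\|K\|_0 .\label{sf}
\end{align}
Here $\|K\|_0$ counts the nonzero blocks of $K$, which we call links. Problem \eqref{dft} is the distributed LQ problem with fixed communication topology (DFT-LQ), and \eqref{sf} is the sparse feedback LQ problem (SF-LQ). Their algorithm reaches a critical point of a penalized restriction of \eqref{sf}. The question behind this line of work is how close one can come to the \emph{global} optimum as the system grows.

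We answer it, up to a polylogarithmic factor, for the simplest large system: $N$ copies of \eqref{system} with no coupling in the dynamics, the disturbances or the cost. The centralized optimal gain of this system has no link between different agents. One might therefore expect a price on links to leave the agents decoupled. It does not. Agents can save almost all of their links by routing signals through one another, and no algorithm can tell whether such a saving is available.

\subsection{Related Works}

\noindent\textbf{1) Structured and Sparse LQ Problems.}
Rotkowitz and Lall (2006) \cite{RL} obtain convex formulations of structured synthesis under quadratic invariance, and Furieri \textit{et al.} (2020) \cite{FZPK} give convex restrictions beyond it. Lin \textit{et al.} (2013) \cite{LFJ} apply ADMM to \eqref{sf}. Feng \textit{et al.} (2025) \cite{FLN1,FLN2} prove convergence to stationary points after restricting the Lyapunov matrix to be block diagonal. Motee and Sun \cite{MS}, Shin \textit{et al.} \cite{SLQWA}, and Zhou and Matias (2026) \cite{ZM} give conditions under which short-range feedback is close to centralized feedback. These locality results do not address the minimizer of \eqref{sf}.

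\noindent\textbf{2) Complexity of Feedback Design.}
Blondel and Tsitsiklis (1997) \cite{BT} prove NP-hardness of several design problems with bounded gains. L\"ofberg (2026) \cite{Lof} and Ahmadi \textit{et al.} (2026) \cite{ACNT} remove the gain bound for static output feedback stabilization. These results concern the running time for one finite plant, for which the problems are decidable.

\noindent\textbf{3) Undecidability in Unbounded Dimension.}
Ji \textit{et al.} (2020) \cite{JNVWY} prove that the quantum value of a nonlocal game cannot be approximated. In the course of refuting the Aldous--Lyons conjecture \cite{BCLV}, Bowen, Chapman and Vidick (2025) \cite{BCV} show that the winning strategies can be taken to be signed permutation matrices. We use their theorem as a black box. Games have also been turned into matrix equations to prove that Gaussian network capacity is uncomputable \cite{Gauss}.

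\subsection{Contributions}

Deducing uncomputability from nonlocal games is thus a known strategy. Our contribution is the size of the gap, which nearly matches a trivial algorithm.

\noindent\textbf{1) Contributions for LQ Problem.}
All statements concern static gains and identical decoupled agents, each with $n$ states divided into $t$ groups.
\begin{itemize}
\item The limiting SF-LQ cost per agent is computable within a factor $t$, but not within $t/(\log t)^{O(1)}$ (Proposition \ref{prop:upper} and Theorem \ref{thm:sf}).
\item Separate design for each agent loses at most a factor $t$, and this bound is tight for every $t$ (Example \ref{ex}).
\item If a fixed topology restricts signal types but permits links across agents, then the limiting DFT-LQ cost is not computable within $2^{n^{\Omega(1)}}$ (Theorem \ref{thm:dft}).
\item For some agents, planar topologies lose a factor $t/(\log t)^{O(1)}$. The same holds for lattice links of any computably bounded range (Theorem \ref{thm:local}).
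\end{itemize}

\noindent\textbf{2) Contributions for Nonconvex Optimization.}
The theorem of \cite{BCV} excludes approximate solutions by \emph{orthogonal} matrices. A controller that may exceed the optimum by a large factor can use matrices far from orthogonal, and it can buy arbitrary corrections of low rank. Lemma \ref{lem:unitary} recovers an orthogonal approximate solution in spite of both. It needs norm bounds on only polylogarithmically many words, which is what makes the gap nearly linear.

\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\log$ for the binary logarithm, and $[k]=\{1,\dots,k\}$. A size $N$ will always be fixed by the context. For a matrix $E$ of any shape and $r>0$, put
\[
|E|_r=\min\{\|E-L\|:\rank L\le rN\}.
\]
Thus $|E|_r\le\eta$ means that at most $rN$ singular values of $E$ exceed $\eta$. Passing to a submatrix does not increase $|E|_r$, and
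\begin{equation}\label{rules}
|E+F|_{r+r'}\le|E|_r+|F|_{r'},\qquad |EF|_{r+r'}\le|E|_r|F|_{r'},\qquad |E|_r\le\|E\|_F/\sqrt{rN}.
\end{equation}
If $E$ is invertible and $|E-I|_r\le\eta\le\frac12$, then
\begin{equation}\label{inverse}
|E^{-1}-I|_r\le2\eta .
\end{equation}
Indeed, write $E=E'+L$ with $\|E'-I\|\le\eta$, and use $E^{-1}-E'^{-1}=-E^{-1}LE'^{-1}$. Finally, the Cauchy--Schwarz inequality applied to the impulse response gives
\begin{equation}\label{point}
\|H(s)\|_F^2\le J(K)/(2s)\qquad\text{for real }s>0 .
\end{equation}

\subsection{SF-LQ Formulation}

An \emph{agent} is a system \eqref{system} with rational matrices, a partition of its inputs into groups, and a partition of its states into $t$ groups. The groups are \emph{scalar} if each has one element, in which case $t=n$. Every agent satisfies the standing assumption of \cite{FLN1}.

\begin{assumption}\label{ass}
$C^\top D=0$, $C^\top C\succ0$, $D^\top D\succ0$, $B_1B_1^\top\succ0$, and $(A,B_2)$ is stabilizable.
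\end{assumption}

The population of size $N$ is the direct sum of $N$ copies of an agent. A link of $K\in\mathbb R^{Nm\times Nn}$ is a nonzero block from a state group of any agent to an input group of any agent. For rational $\gamma>0$, let $V_N$ be the infimum in \eqref{sf} for the population. Since $V_{N+N'}\le V_N+V_{N'}$, the cost per agent has a limit
\[
V_\infty=\lim_{N\to\infty}V_N/N=\inf_N V_N/N .
\]
An algorithm \emph{approximates $V_\infty$ within $\alpha$} if it returns a real algebraic number in $[V_\infty,\alpha V_\infty]$. We place no bound on its running time.

\begin{proposition}\label{prop:upper}
For every agent and every $\gamma$, one has $V_\infty\le V_1\le tV_\infty$. Hence $V_\infty$ can be approximated within $t$.
\end{proposition}

\begin{proof}
For a set $\mathcal I$ of input groups, let $J^*(\mathcal I)$ be the optimal unstructured cost of one agent that uses only these inputs. It is $+\infty$ if they cannot stabilize the agent. The corresponding Riccati gain has at most $t|\mathcal I|$ links, so $V_1\le t(J^*(\mathcal I)+\gamma|\mathcal I|)$.

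Let $K$ stabilize $N$ agents, and let $\mathcal I_i$ be the input groups of agent $i$ that it uses. Then $\|K\|_0\ge\sum_i|\mathcal I_i|$. Also $J(K)\ge\sum_iJ^*(\mathcal I_i)$, because the stabilizing Riccati solution of a direct sum is block diagonal. Thus $J(K)+\gamma\|K\|_0\ge NV_1/t$. Finally, $V_1$ is the infimum of a semi-algebraic problem with rational data, so it can be computed by quantifier elimination \cite{BPR}.
\end{proof}

Our main theorem has a separate budget $S$ for links and $\Lambda$ for cost.

\begin{theorem}\label{thm:main}
There are an absolute integer constant $c$ and an algorithm with the following property. Given a Turing machine $\mathcal M$, it computes an integer $\Lambda_0$. Given also integers $\Lambda\ge\Lambda_0$ and $S\ge1$, it computes an agent with scalar groups, Hurwitz $A$, and
\[
S\le n\le S(\log\Lambda)^c,
\]
such that:
\begin{enumerate}
\item if $\mathcal M$ halts, then for some $N$ there is a stabilizing gain with $J(K)+\|K\|_0\le(\log\Lambda)^cN$;
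\item if $\mathcal M$ does not halt, then for every $N$, every stabilizing gain with $\|K\|_0\le SN$ has $J(K)>\Lambda N$.
\end{enumerate}
\end{theorem}

From now on $c$ is this constant, and $\alpha(t)=t/(\log t)^{2c+1}$.

\begin{theorem}\label{thm:sf}
For every $t_0$, no algorithm approximates $V_\infty$ within $\alpha(t)$ on all agents with $t\ge t_0$. This holds even for scalar groups, Hurwitz $A$ and $\gamma=1$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $S=\Lambda\ge\max\{\Lambda_0,t_0,4\}$. If $\mathcal M$ does not halt, then $V_\infty\ge\Lambda$. If it halts, then $\Lambda\le t\le\Lambda(\log\Lambda)^c$ gives
\begin{equation}\label{yes}
\alpha(t)V_\infty\le\Lambda/\log\Lambda<\Lambda .
\end{equation}
Comparing the output of the algorithm with $\Lambda$ would decide whether $\mathcal M$ halts.
\end{proof}

\subsection{DFT-LQ Formulation}

Let $\mathbf U\subseteq[m]\times[n]$. For $(i,j)\in\mathbf U$, we forbid input $i$ of any agent to use state $j$ of any agent. Let $V^{\mathbf U}_N$ be the infimum of $J$ under this constraint, and put $V^{\mathbf U}_\infty=\inf_NV^{\mathbf U}_N/N$. The pattern has \emph{two stations} if the permitted entries form two rectangles with disjoint rows and disjoint columns. Each station then handles its own signals for the whole population.

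\begin{theorem}\label{thm:dft}
No algorithm approximates $V^{\mathbf U}_\infty$ within $2^{n^{1/(2c)}}$, even for two stations and Hurwitz $A$.
\end{theorem}

\section{Encoding Matrix Equations in an LQ Problem}\label{sec:encode}

Consider equations $f_1=\dots=f_h=0$ in square matrices $X_1,\dots,X_k,Y_1,\dots,Y_q$, where $h,k,q\ge1$ and
\begin{equation}\label{biaffine}
f_a(X,Y)=\sum_{j=0}^q\sum_{i=0}^kc_{aji}Y_jX_i,\qquad X_0=Y_0=I,\quad c_{aji}\in\mathbb Q .
\end{equation}
We build an agent for which good gains on $N$ copies correspond to $N\times N$ solutions.

\subsection{Construction of the Agent}

Fix positive integers $\lambda,R$ and put $\tau=\lambda^4$. The inputs are scalars $u=(u_1,\dots,u_k)$ and $v$. The dynamics are
\begin{equation}\label{agent}
\begin{aligned}
\dot\chi&=-\chi+w_0,\\
\dot\phi_{ai}&=-a\phi_{ai}+u_i &&(a\in[h],~0\le i\le k,~u_0:=\chi),\\
\dot e&=-e+v+\lambda\Gamma_0\phi,\\
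\dot\psi_j&=\tau(w_j-\psi_j)&&(j\in[q]),\\
\dot\mu_r&=\tau(\tau w'_r-\mu_r)&&(r\in[R-1]),
\end{aligned}
\end{equation}
where $\Gamma_j\phi=\sum_{a,i}c_{aji}\phi_{ai}$. We call $\xi=(\phi,e)$ the \emph{hidden vector}. It has dimension $h(k+1)+1$, and so do each $\mu_r$ and each disturbance $w'_r$.

Sparsity depends on the basis, and we take the state to be $x=(\chi,y,x^1,\dots,x^R)$ with
\begin{equation}\label{coords}
y_j=\psi_j+\lambda\Gamma_j\phi\quad(j\in[q]),\qquad x^r=\mu_r\quad(r<R),\qquad x^R=\xi-\sum_{r<R}\mu_r .
\end{equation}
This is an invertible rational change of coordinates, and
\begin{equation}\label{dim}
n=1+q+R\,\big(h(k+1)+1\big).
\end{equation}
Each hidden coordinate is the sum of $R$ state coordinates, which we call its \emph{shares}. This is additive secret sharing: any $R-1$ shares are dominated by the noise $\mu$.

The output is $z=(e,\,u,\,\lambda^{-2}v,\,\nu x)$, and we add a further disturbance $\nu w''$, with $w''\in\mathbb R^n$, to $\dot x$. The rational number $\nu>0$ is fixed in Lemma \ref{lem:complete}. The matrix $A$ is Hurwitz, and Assumption \ref{ass} holds.

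In a population each scalar signal becomes a vector in $\mathbb R^N$. We keep the same symbols, and write $y=\psi+\lambda\Gamma\xi$.

\subsection{From Solutions to Gains}

\begin{lemma}\label{lem:complete}
One can compute $\lambda_0$ from \eqref{biaffine}, and then $\nu$ from \eqref{biaffine}, $\lambda\ge\lambda_0$ and $R$, such that the following holds. If signed permutation matrices of any size $N$ satisfy $f_1=\dots=f_h=0$, then
\begin{equation}\label{honest}
u_i=X_i\chi,\qquad v=\sum_{j=1}^qY_jy_j
\end{equation}
is a stabilizing feedback with $(k+q)N$ nonzero entries and cost at most $(k+q)N$.
\end{lemma}

\begin{proof}
In the coordinates $(\chi,\psi,\mu),\phi,e$, the closed-loop matrix is block lower triangular. Its three diagonal blocks are diagonal with entries at most $-1$. Its other blocks have norms bounded independently of $N$ and of the solution. Its exponential therefore decays with computable constants that are independent of both. Consequently, for $\nu\le1$, the terms involving $\nu$ add at most a computable multiple of $\nu N$ to the cost.

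Now let $\nu=0$. Then $\phi_{ai}=X_i\chi/(s+a)$, and
\[
v+\lambda\Gamma_0\phi=\sum_{j\ge1}Y_j\psi_j+\lambda\sum_a\frac{f_a(X,Y)}{s+a}\chi=\sum_{j\ge1}Y_j\psi_j .
\]
The squared $\mathcal H_2$ norms of $1/(s+1)$ and $\tau/(s+\tau)$ are $1/2$ and $\tau/2$. Hence, per agent, $u$ costs $k/2$, $e$ costs at most $q/2$, and $\lambda^{-2}v$ costs $q/2+O(\lambda^{-2})$. The last constant is computable from \eqref{biaffine}. Taking $\lambda$ large and then $\nu$ small proves the lemma.
\end{proof}

\subsection{From Gains to Approximate Solutions}

A hidden coordinate of the population is \emph{exposed} by $K$ if the columns of $K$ belonging to its $R$ shares are all nonzero. With scalar groups, at most $\|K\|_0/R$ coordinates are exposed. The next lemma assumes no bound on the gain and no stability margin.

\begin{lemma}\label{lem:sound}
Given \eqref{biaffine}, an integer $\Lambda\ge1$ and a rational $\varepsilon\in(0,1)$, one can compute $\kappa$ such that the following holds for all $\lambda\ge\kappa$ and all $R,\nu,N$. If $K$ is stabilizing, $J(K)\le\Lambda N$, and at most $\varepsilon N$ coordinates are exposed, then
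\begin{equation}\label{sound}
|X_i|_{12\varepsilon}\le\kappa,\qquad|Y_j|_{5\varepsilon}\le\sqrt{2\Lambda/\varepsilon}+1,\qquad|f_a(X,Y)|_{46h\varepsilon}\le\kappa/\lambda .
\end{equation}
Here $X_i$ is the block of $-K$ from $\chi$ to $u_i$, and $Y_j$ is the block from $y_j$ to $v$.
\end{lemma}

\begin{proof}
In this proof $\kappa$ denotes varying constants computable from \eqref{biaffine}, $\Lambda$ and $\varepsilon$. Expressing the shares through $\xi$ and $\mu$, write the feedback as
\begin{equation}\label{feedback}
\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}X\\Z\end{bmatrix}\chi+K_yy+K_\xi\xi+K_\mu\mu,\qquad K_y=\begin{bmatrix}F\\Y\end{bmatrix},\quad K_\xi=\begin{bmatrix}K_\xi^u\\K_\xi^v\end{bmatrix},
\end{equation}
where $X$ stacks $X_1,\dots,X_k$ and $Y=[Y_1,\dots,Y_q]$.

\emph{The shares.} Let $\beta_1,\dots,\beta_R$ be the columns of $-K$ for the shares of one hidden coordinate. Its column in $K_\xi$ is $\beta_R$, and the associated columns of $K_\mu$ are $\beta_r-\beta_R$ for $r<R$. If the coordinate is not exposed, then some $\beta_r$ vanishes. Its column in $K_\xi$ is then zero or the negative of an associated column of $K_\mu$. Therefore
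\begin{equation}\label{shares}
K_\xi=K_\mu\Theta+L,\qquad\|\Theta\|\le1,\quad\rank L\le\varepsilon N .
\end{equation}
For $R=1$ the first term is absent.

\emph{Evaluation at $s=\tau$.} Let $G$ be the open-loop transfer matrix from $(u,v)$ to $\xi$ at $s=\tau$. By \eqref{agent}, $\|G\|\le\kappa/\tau$. Since $\tau$ is an eigenvalue of neither the open nor the closed loop, the matrix
\[
\Phi=\big(I-(\lambda K_y\Gamma+K_\xi)G\big)^{-1}
\]
exists. The closed-loop maps from $\psi$ and $\mu$ to $(u,v)$ are $T=\Phi K_y$ and $\Phi K_\mu$. Let $T_u,T_v$ be the two block rows of $T$. At $s=\tau$ we have $\psi_j=w_j/2$ and $\mu_r=\tau w_r'/2$. Applying \eqref{point} to the outputs $(u,\tau^{-1/2}v)$ gives
\[
\|T_u\|_F^2\le2\Lambda N/\tau,\qquad\|T_v\|_F^2\le2\Lambda N,\qquad\|\Phi K_\mu\|_F^2\le2\Lambda N/\tau^2 .
\]
By \eqref{rules} and \eqref{shares}, $|T|_\varepsilon\le\kappa$ and $|\Phi K_\xi|_{2\varepsilon}\le\kappa\lambda^{-4}$. The identity $\Phi-I=(\lambda T\Gamma+\Phi K_\xi)G$ gives $|\Phi-I|_{3\varepsilon}\le\kappa\lambda^{-3}$. For large $\lambda$, \eqref{inverse} gives a bound of the same form for $\Phi^{-1}-I$. Since $K_y=T+(\Phi^{-1}-I)T$ and $K_\xi=\Phi^{-1}(\Phi K_\xi)$, we obtain
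\begin{equation}\label{high}
|F|_{5\varepsilon}\le\kappa\lambda^{-2},\qquad|Y|_{5\varepsilon}\le\sqrt{2\Lambda/\varepsilon}+\kappa\lambda^{-3},\qquad|K_\xi|_{5\varepsilon}\le\kappa\lambda^{-4}.
\end{equation}

\emph{Evaluation at $s\in[h+1]$.} Let $\hat u,\hat e,\hat\xi$ be the closed-loop transfer matrices from $w_0$ to $u,e,\xi$ at $s$, multiplied by $s+1$. With this normalization $\hat\chi=I$. By \eqref{point}, $\|\hat u\|_F$ and $\|\hat e\|_F$ are at most $\kappa\sqrt N$. By \eqref{agent}, so is $\|\hat\xi\|_F$, and hence $|\hat u|_\varepsilon,|\hat\xi|_\varepsilon\le\kappa$. Equations \eqref{agent} and \eqref{feedback} give
\begin{align}
\hat u&=X+(\lambda F\Gamma+K_\xi^u)\hat\xi,\label{low1}\\
(s+1)\hat e&=Z+\lambda\sum_a\frac{f_a(\hat u,Y)}{s+a}+K_\xi^v\hat\xi .\label{low2}
\end{align}
From \eqref{high} and \eqref{low1}, $|\hat u-X|_{11\varepsilon}\le\kappa/\lambda$, and so $|X|_{12\varepsilon}\le\kappa$.

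Replacing $\hat u$ by $X$ in \eqref{low2} changes the right side by $\lambda[I,Y]M_s(X-\hat u)$ for a matrix $M_s$ of norm at most $\kappa$. This change has $|\cdot|_{16\varepsilon}\le\kappa$. Also $|K_\xi^v\hat\xi|_{6\varepsilon}\le\kappa$ and $|\hat e|_\varepsilon\le\kappa$. Thus
\[
\Big|Z+\lambda\sum_a\frac{f_a(X,Y)}{s+a}\Big|_{23\varepsilon}\le\kappa\qquad(s\in[h+1]).
\]
The square matrix with rows $(1,\frac1{s+1},\dots,\frac1{s+h})$, $s\in[h+1]$, is invertible, because a nontrivial combination of these functions has at most $h$ zeros. Each $\lambda f_a(X,Y)$ is therefore a fixed linear combination of the $h+1$ matrices just bounded. Since $23(h+1)\le46h$, this proves \eqref{sound}.
\end{proof}

\section{Gap Analysis}\label{sec:gap}

\begin{remark}
The proof of Theorem \ref{thm:main} has three steps, which relate to earlier work as follows.
\begin{itemize}
\item \textbf{Step 1: Undecidable Equations.} Lemma \ref{lem:poly} restates the theorem of \cite{BCV} in terms of polynomials. The rounding argument is standard.
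\item \textbf{Step 2: Recovery of Orthogonality.} This is Lemma \ref{lem:unitary}. Its model is the theorem of Vasilescu and Zsid\'o \cite{VZ} that uniformly bounded groups in finite von Neumann algebras are unitarizable; see Miglioli \cite{Mig} for a geometric proof. We have bounds on only a few words, and only up to low rank. To handle this, we combine energy arguments in nonpositive curvature, as in Gromov \cite{Gro} and Izeki and Nayatani \cite{IN}, with the derandomized squaring of Rozenman and Vadhan \cite{RV}.
\item \textbf{Step 3: Reduction.} We encode the equations and the words in the agent of Section \ref{sec:encode}.
\end{itemize}
\end{remark}

\subsection{Undecidable Equations}

A \emph{game} consists of a finite set of questions, a rational distribution on pairs of questions, an answer set $\{\pm1\}^{l(x)}$ for each question $x$, and a list of rejected answer pairs for each pair of questions. A \emph{strategy} assigns to each $x$ commuting Hermitian involutions $U_{x,1},\dots,U_{x,l(x)}$, all of one size $N$. Put $P^x_a=\prod_i(I+a_iU_{x,i})/2$. On questions $(x,y)$, the strategy answers $(a,b)$ with probability $\mathrm{Tr}(P^x_aP^y_b)/N=\|P^x_aP^y_b\|_F^2/N$.

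\begin{theorem}[{\cite[Theorems 1.1 and 2.31]{BCV}}]\label{thm:bcv}
From a Turing machine $\mathcal M$ one can compute a game with the following properties. If $\mathcal M$ halts, then some strategy consisting of signed permutation matrices is never rejected. If $\mathcal M$ does not halt, then every strategy is rejected with probability at least $1/2$.
\end{theorem}

Let $\mathcal P$ be a finite set of polynomials with rational coefficients in noncommuting letters $g_1,\dots,g_k$. A \emph{$\delta$-solution of size $N$} is a tuple $O$ of real orthogonal $N\times N$ matrices with $\|p(O)\|_F\le\delta\sqrt N$ for all $p\in\mathcal P$.

\begin{lemma}\label{lem:poly}
From $\mathcal M$ one can compute a set $\mathcal P$ containing every $g_i^2-1$, and a rational $\delta>0$, with the following properties. If $\mathcal M$ halts, then $\mathcal P$ has a common zero in signed permutation matrices. Otherwise it has no $\delta$-solution of any size.
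\end{lemma}

\begin{proof}
Take one letter for each $U_{x,i}$. Let $\mathcal P$ consist of the polynomials $g_i^2-1$, the commutators of letters of the same question, and the products $P^x_aP^y_b$ for rejected answers to question pairs of positive probability. The halting case follows from Theorem \ref{thm:bcv}.

Let $O$ be a $\delta$-solution. Measure distances by $\|\cdot\|_F/\sqrt N$, and let $\kappa$ denote constants computable from the game. Fix a question, and suppose that its first $i-1$ matrices have been replaced by commuting symmetric involutions at distance at most $\kappa\delta$. Let $M$ be the average of $W(O_i+O_i^\top)W/2$ over the finite group of matrices $W$ that these generate. We have $\|O_i-O_i^\top\|_F=\|O_i^2-I\|_F$, and $O_i$ commutes with each $W$ up to $\kappa\delta$. So $M$ is within $\kappa\delta$ of $O_i$.

Put $U_i=\operatorname{sgn}M$, with $\operatorname{sgn}0=1$. This symmetric involution commutes with the earlier ones. It is a nearest orthogonal matrix to $M$, so it is also within $\kappa\delta$ of $O_i$. By induction we obtain a strategy that is rejected with probability at most $\kappa\delta^2$. Choose $\delta$ to make this less than $1/2$.
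\end{proof}

\subsection{Recovery of Orthogonality}

There is an absolute integer $d$ such that, on any number of vertices, some $d$-regular multigraph has second largest adjacency eigenvalue at most $d/4$ \cite{HLW}. Loops are allowed. Such a graph can be found by exhaustive search.

We define lists of words. Let $\mathcal L_0=(g_1,g_1^{-1},\dots,g_k,g_k^{-1})$. Given $\mathcal L_i$, place such a graph on its entries. Let $\mathcal L_{i+1}$ contain the unreduced word $\omega^{-1}\omega'$ for each ordered pair $(\omega,\omega')$, with the multiplicity given by the adjacency matrix. Then $\mathcal L_i$ has $2kd^i$ entries of length $2^i$, and inversion preserves it as a multiset. We write $\omega^+$ for the word obtained from $\omega$ by replacing every $g_i^{-1}$ by $g_i$. For an integer $\Lambda\ge4$, set
\begin{equation}\label{jr}
j=\lceil4\log\log\Lambda\rceil,\qquad r=8^{-j}/22 .
\end{equation}

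\begin{lemma}\label{lem:unitary}
Let $\mathcal P$ contain every $g_i^2-1$, and let $\delta>0$ be rational. One can compute $\Lambda_1$, and for each $\Lambda\ge\Lambda_1$ a rational $\eta>0$, such that the following holds. Suppose that real $N\times N$ matrices $U_1,\dots,U_k$ satisfy
\[
|U_i|_r\le\Lambda\quad(i\in[k]),\qquad|\omega^+(U)|_r\le\Lambda\quad(\omega\in\mathcal L_j),\qquad|p(U)|_r\le\eta\quad(p\in\mathcal P).
\]
Then $\mathcal P$ has a $\delta$-solution of size $N$.
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

Fix $\mathcal M$, take $\mathcal P,\delta$ from Lemma \ref{lem:poly}, and let $\Lambda\ge\Lambda_1$. Let $\mathcal W$ be the set of nonempty prefixes of the letters, of the monomials in $\mathcal P$, and of the words $\omega^+$ with $\omega\in\mathcal L_j$. Put
\[
q=|\mathcal W|,\qquad h=q+|\mathcal P|,\qquad\varepsilon=1/(2400h^7).
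\]
Then $k<h$, and every word in $\mathcal W$ has length at most $h$. In particular $2^j\le h$. Also, $h$ is at most $2k(2d)^j$ plus a number that depends only on $\mathcal P$. By \eqref{jr}, there are an absolute integer $c$ and a computable $\Lambda_0\ge\Lambda_1$ such that
\begin{equation}\label{sizes}
5000h^9\le(\log\Lambda)^c,\qquad\sqrt{2\Lambda/\varepsilon}+2\le\Lambda\qquad\text{for all }\Lambda\ge\Lambda_0 .
\end{equation}

Introduce a matrix $Y_\omega$ for each $\omega\in\mathcal W$, and put $Y_\emptyset=I$. The system \eqref{biaffine} consists of the $h$ expressions
\begin{equation}\label{tests}
Y_\omega X_i-Y_{\omega g_i}\quad(\omega g_i\in\mathcal W),\qquad\sum_\omega p_\omega Y_\omega\quad\Big(p=\sum_\omega p_\omega\omega\in\mathcal P\Big).
\end{equation}
The \emph{communication graph} of $K$ joins two agents if an input of one uses a state of the other.

\begin{proposition}\label{prop:core}
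For $\Lambda\ge\Lambda_0$ one can compute $\lambda\ge\lambda_0$ such that, for every $R$, the agent built from \eqref{tests} has the following property. Suppose that $K$ stabilizes $N$ agents, $J(K)\le\Lambda N$, and at most $\varepsilon N$ coordinates are exposed. Suppose also that deleting at most $\varepsilon N$ agents from the communication graph leaves components of size at most $b$, where $b\ge1$. Then $\mathcal P$ has a $\delta$-solution of size at most $b$.
\end{proposition}

\begin{proof}
Take $X,Y$ from Lemma \ref{lem:sound}, and let $\kappa$ denote constants computable from $\mathcal M$ and $\Lambda$. Put $E_\omega=Y_\omega-\omega(X)$. Then $E_\emptyset=0$ and
\[
E_{\omega g_i}=E_\omega X_i-(Y_\omega X_i-Y_{\omega g_i}).
\]
By \eqref{sound}, each letter adds at most $(12+46h)\varepsilon$ to the rank allowance. Hence $|E_\omega|_{58h^2\varepsilon}\le\kappa/\lambda$ for $\omega\in\mathcal W$. We have $\omega(X)=Y_\omega-E_\omega$ and $p(X)=\sum p_\omega Y_\omega-\sum p_\omega E_\omega$. For a computably large $\lambda$, \eqref{sound} and \eqref{sizes} give
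\[
|\omega(X)|_{104h^3\varepsilon}\le\Lambda\quad(\omega\in\mathcal W),\qquad|p(X)|_{104h^3\varepsilon}\le\eta\quad(p\in\mathcal P).
\]

Obtain $X'_i$ from $X_i$ by setting the rows and columns of the deleted agents to zero. The matrices $X_i'$ are block diagonal for a common partition into blocks of size at most $b$. Since $\rank(X_i'-X_i)\le2\varepsilon N$, each of the $h$ matrices above changes by rank at most $2h^2\varepsilon N$.

Call a singular value of $\omega(X')$ bad if it exceeds $\Lambda$, and one of $p(X')$ bad if it exceeds $\eta$. In total there are at most $106h^4\varepsilon N\le N/(22h^3)\le rN$ bad values. The singular values of a block diagonal matrix are those of its blocks. So some block, of size $N'\le b$, has at most $rN'$ bad values. Lemma \ref{lem:unitary} applies to this block.
\end{proof}

The condition on the communication graph always holds with $b=N$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
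Take the agent of Proposition \ref{prop:core} with scalar groups and $R=S/\varepsilon$. By \eqref{dim} and \eqref{sizes}, $S\le n\le5000h^9S\le S(\log\Lambda)^c$.

If $\mathcal M$ halts, let $U$ be a common zero of $\mathcal P$ in signed permutation matrices. Then $X_i=U_i$ and $Y_\omega=\omega(U)$ are signed permutation matrices at which \eqref{tests} vanishes. Lemma \ref{lem:complete} gives $J(K)+\|K\|_0\le4hN\le(\log\Lambda)^cN$.

Conversely, a gain with $\|K\|_0\le SN$ exposes at most $SN/R=\varepsilon N$ coordinates. If it is stabilizing and $J(K)\le\Lambda N$, then Proposition \ref{prop:core} gives a $\delta$-solution. By Lemma \ref{lem:poly}, $\mathcal M$ halts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dft}]
Take $R=1$, so that $n\le(\log\Lambda)^c$. Permit only the entries from $\chi$ to $u$ and from $y$ to $v$. This pattern has two stations, admits \eqref{honest}, and exposes no coordinate. As above, $V_\infty^{\mathbf U}\le(\log\Lambda)^c$ if $\mathcal M$ halts, and $V_\infty^{\mathbf U}\ge\Lambda$ otherwise. For large $\Lambda$,
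\[
2^{n^{1/(2c)}}(\log\Lambda)^c\le2^{\sqrt{\log\Lambda}}(\log\Lambda)^c<\Lambda,
\]
so an approximation algorithm would decide whether $\mathcal M$ halts.
\end{proof}

\section{Local Communication Topologies}

In practice one often searches only over short links. This restriction can lose almost the full factor of Proposition \ref{prop:upper}, even if the permitted range is an arbitrary computable function of the plant data.

\begin{definition}
Let $b(\Sigma,\theta)$ be a computable function, with positive integer values, of an agent $\Sigma$ and a rational $\theta>0$. A gain for $N$ copies of $\Sigma$ is \emph{$b$-local} if, for every $\theta$, one can delete at most $\theta N$ agents from its communication graph so that all components have size at most $b(\Sigma,\theta)$.
\end{definition}

Gains with planar communication graphs are $b$-local for some $b=O(1+\theta^{-2})$, by the separator theorem \cite{LT}. Next, place the agents at distinct points of a lattice $\mathbb Z^l$, and bound the length of the links by a computable function of $\Sigma$. Cutting along a randomly shifted coarse grid shows that these gains are also $b$-local for a computable $b$.

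\begin{theorem}\label{thm:local}
For every computable $b$ there are agents with scalar groups, Hurwitz $A$ and arbitrarily large $t$ with the following property. For $\gamma=1$ and every $N$, every stabilizing $b$-local gain satisfies
\[
J(K)+\|K\|_0\ge\alpha(t)V_\infty N .
\]
\end{theorem}

\begin{proof}
Suppose that no agent with $t\ge t_0$ has this property. Given $\mathcal M$, build the agent $\Sigma$ used in the proof of Theorem \ref{thm:sf}, with $\varepsilon$ as in Section \ref{sec:reduction}. If $\mathcal M$ halts, then by \eqref{yes} some stabilizing $b$-local gain has $J(K)+\|K\|_0<\Lambda N$. Proposition \ref{prop:core} then gives a $\delta$-solution of size at most $b(\Sigma,\varepsilon)$. If $\mathcal M$ does not halt, there is no $\delta$-solution. The existence of a $\delta$-solution of bounded size is decidable by quantifier elimination, so halting would be decidable.
\end{proof}

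\section{An Explicit Example}

The following example shows that the factor $t$ in Proposition \ref{prop:upper} cannot be lowered. It does not use Section \ref{sec:gap}. The idea is the familiar one that two real copies of a plant can realize a complex gain.

\begin{example}\label{ex}
For all positive integers $t$ and $\gamma$, there is an agent with one input group and $t$ state groups such that
\[
V_1\ge t\gamma,\qquad V_2/2\le\gamma+2 .
\]
Hence the supremum of $V_1/V_\infty$, over all agents with $t$ state groups and all prices, equals $t$.
\end{example}

\begin{solution}
Take $k=q=1$, $R=t$, and
\[
f_1=X_1-Y_1,\qquad f_2=Y_1X_1+I .
\]
Put both inputs in one group. The state groups are $(\chi,y,x^1),x^2,\dots,x^t$. For $N=2$, the equations have the solution
\[
X_1=Y_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
In \eqref{honest} each agent then uses one link, from the first state group of the other agent. Lemma \ref{lem:complete} gives $V_2\le2(\gamma+2)$.

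For $N=1$, a gain with fewer than $t$ links exposes no coordinate. Suppose that it is stabilizing and has $J(K)\le t\gamma$. Apply Lemma \ref{lem:sound} with $\Lambda=t\gamma$ and $\varepsilon=1/100$. All rank allowances are below one, so $X_1,Y_1$ are real numbers with $|X_1|\le\kappa$, $|X_1-Y_1|\le\kappa/\lambda$ and $|Y_1X_1+1|\le\kappa/\lambda$. This gives $X_1^2+1\le(\kappa^2+\kappa)/\lambda$, which is false for large $\lambda$. Therefore $V_1\ge t\gamma$.
\end{solution}

\begin{remark}
The block-diagonal Lyapunov restriction of \cite{FLN1} cannot certify this saving. Take a feasible matrix of that restriction for $N$ agents. The principal submatrix belonging to one agent is feasible for the single-agent restriction, whose value is at least $V_1$. The objective values of these $N$ submatrices sum to at most the original one. So the restriction has value at least $NV_1$, even when it is solved globally.
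\end{remark}

\section{Conclusion}

For static feedback on identical decoupled agents, the limiting SF-LQ cost per agent can be computed within a factor $t$, and not within $t/(\log t)^{O(1)}$. Each finite population is a decidable problem, but there is no computable bound on the number of agents that must cooperate to come within the latter factor. We have not closed the polylogarithmic gap. Our agents use widely separated time scales and noise levels, and the lower bounds do not cover uniformly well-conditioned agents, dynamic controllers or time-varying topologies.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:unitary}}

Equip the real positive definite $N\times N$ matrices with the metric
\[
\dist(P,Q)=N^{-1/2}\|\ln(P^{-1/2}QP^{-1/2})\|_F .
\]
We use four standard facts \cite[Chapter 6]{Bha}.
\begin{enumerate}
\item[(a)] Every congruence $P\mapsto TPT^\top$ with $T$ invertible is an isometry.
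\item[(b)] $\dist(P,Q)\ge N^{-1/2}\|\ln P-\ln Q\|_F$.
\item[(c)] The midpoint $P\#Q=Q\#P$ commutes with congruences, and
\[
\dist(P\#Q,P'\#Q')\le\tfrac12\big(\dist(P,P')+\dist(Q,Q')\big).
\]
\item[(d)] For a finite list $(P_\omega)$, the function $G\mapsto\sum\dist(G,P_\omega)^2$ has a unique minimizer. It satisfies $\sum\ln(G^{-1/2}P_\omega G^{-1/2})=0$.
\end{enumerate}

\begin{proof}
Put $\ell=2^j$, so that $22r\ell^3=1$. Assume $\eta\le\frac12$ and $\ell(2\Lambda)^\ell\eta\le\Lambda$. One more condition on $\eta$ is imposed at the end.

\emph{Step 1: Invertible generators.} Write $U_i=U_i'+L$ and $U_i^2-I=E+L'$, where $\|U_i'\|\le\Lambda$, $\|E\|\le\frac12$, and $L,L'$ have rank at most $rN$. Suppose that more than $2rN$ singular values of $U_i$ are below $1/(2\Lambda)$. Then some unit vector $x$ has $\|U_ix\|<1/(2\Lambda)$, $LU_ix=0$ and $L'x=0$. The first two conditions give $\|U_i^2x\|<\frac12$, and the third gives $\|U_i^2x\|\ge\frac12$, a contradiction.

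Let $T_i$ be obtained by clipping the singular values of $U_i$ to $[1/(2\Lambda),\Lambda]$. Then $\rank(T_i-U_i)\le3rN$ and $\|T_i^{\pm1}\|\le2\Lambda$. From $T_i^{-1}-T_i=T_i^{-1}(I-T_i^2)$ we get $|T_i^{-1}-T_i|_{7r}\le2\Lambda\eta$.

For a word $\omega$, let $\omega(T)$ be its value with true matrix inverses. For $\omega\in\mathcal L_j$, telescoping gives
\[
|\omega(T)-\omega^+(T)|_{7r\ell}\le\ell(2\Lambda)^\ell\eta\le\Lambda,\qquad\rank\big(\omega^+(T)-\omega^+(U)\big)\le3r\ell N .
\]
Hence $|\omega(T)|_{11r\ell}\le2\Lambda$. The same holds for $\omega^{-1}\in\mathcal L_j$. So all but $22r\ell N$ singular values of $\omega(T)$ lie in $[(2\Lambda)^{-1},2\Lambda]$, and the others lie in $[(2\Lambda)^{-\ell},(2\Lambda)^\ell]$.

Define $\omega\cdot P=\omega(T)P\omega(T)^\top$, and the energies
\[
\mathcal E_i(P)=\avg_{\omega\in\mathcal L_i}\dist(\omega\cdot P,P)^2 .
\]
The singular value bounds give
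\begin{equation}\label{top}
\mathcal E_j(I)\le4\ln^2(2\Lambda)\,(1+22r\ell^3)=8\ln^2(2\Lambda).
\end{equation}

\emph{Step 2: Energy descent.} We claim that for $0\le i<j$ and every $P$ there is $P'$ with
\begin{equation}\label{descent}
\mathcal E_i(P')\le\tfrac23\mathcal E_{i+1}(P),\qquad\dist(P',I)\le2\dist(P,I)+4\ell\ln(2\Lambda).
\end{equation}
Let $G$ be the minimizer in (d) for the list $(\omega\cdot P)_{\omega\in\mathcal L_i}$, and put
\[
Z_\omega=N^{-1/2}\ln\big(G^{-1/2}(\omega\cdot P)G^{-1/2}\big).
\]
These matrices sum to zero, and $\|Z_\omega\|_F=\dist(\omega\cdot P,G)$. By (a) and (b),
\[
\|Z_\omega-Z_{\omega'}\|_F\le\dist(\omega\cdot P,\omega'\cdot P)=\dist(P,\omega^{-1}\omega'\cdot P).
\]
Average the square over the ordered edges that define $\mathcal L_{i+1}$. The eigenvalue bound for the graph gives
\begin{equation}\label{poincare}
\mathcal E_{i+1}(P)\ge2\big(1-\tfrac14\big)\avg_{\omega\in\mathcal L_i}\dist(\omega\cdot P,G)^2 .
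\end{equation}
Set $P'=P\#G$. By (a) and (c),
\[
\dist(\omega\cdot P',P')=\dist\big((\omega\cdot P)\#(\omega\cdot G),\,G\#P\big)\le\tfrac12\big(\dist(\omega\cdot P,G)+\dist(\omega^{-1}\cdot P,G)\big).
\]
Since inversion preserves $\mathcal L_i$, squaring and averaging gives $\mathcal E_i(P')\le\avg\dist(\omega\cdot P,G)^2$. With \eqref{poincare}, this is the first part of \eqref{descent}.

For the second part, every $\omega\cdot P$ is within $\varrho=\dist(P,I)+2\ell\ln(2\Lambda)$ of $I$. By minimality of $G$, some $\omega\cdot P$ is within $\varrho$ of $G$. Hence $\dist(G,I)\le2\varrho$, and (c) gives $\dist(P',I)\le2\varrho$.

Start from $I$ and apply \eqref{descent} for $i=j-1,\dots,0$. By \eqref{top}, we obtain $P$ with
\[
\mathcal E_0(P)\le8(2/3)^j\ln^2(2\Lambda),\qquad\dist(P,I)\le\Delta,
\]
where $\Delta$ is computable from $\Lambda$ alone.

\emph{Step 3: Orthogonal matrices.} Let $\theta\in(0,1)$ be a rational number, to be chosen from $\mathcal P$ and $\delta$ only. Since $4\log(3/2)>2$, the definition \eqref{jr} gives $(2/3)^j\ln^2(2\Lambda)\to0$ as $\Lambda\to\infty$. So we can compute $\Lambda_1$ such that, for $\Lambda\ge\Lambda_1$,
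\[
16k(2/3)^j\ln^2(2\Lambda)\le\theta^3,\qquad r\le\theta .
\]
Put $W_i=P^{-1/2}T_iP^{1/2}$, and let $O_i$ be its orthogonal polar factor. Then
\[
N^{-1}\|\ln(W_iW_i^\top)\|_F^2=\dist(g_i\cdot P,P)^2\le2k\,\mathcal E_0(P)\le\theta^3 .
\]
Thus all but $\theta N$ singular values of $W_i$ lie in $[e^{-\theta/2},e^{\theta/2}]$, and $|W_i-O_i|_\theta\le\theta$.

Let $\kappa$ now denote constants computable from $\mathcal P$ alone, and let $p\in\mathcal P$. Expanding the monomials gives $|p(W)-p(O)|_{\kappa\theta}\le\kappa\theta$. Since $\rank(T_i-U_i)\le3\theta N$, we also have $|p(T)|_{\kappa\theta}\le\eta$. The bound $\dist(P,I)\le\Delta$ implies $|P^{\pm1/2}|_\theta\le e^{\Delta/(2\sqrt\theta)}$. As $p(W)=P^{-1/2}p(T)P^{1/2}$, it follows that
\[
|p(W)|_{\kappa\theta}\le e^{\Delta/\sqrt\theta}\eta .
\]
Choose $\eta$ so that the right side is at most $\theta$. Then $|p(O)|_{\kappa\theta}\le\kappa\theta$. Since the $O_i$ are orthogonal, $\|p(O)\|\le\kappa$, and therefore
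\[
N^{-1}\|p(O)\|_F^2\le\kappa^2\theta^2+\kappa^3\theta .
\]
This is at most $\delta^2$ for a $\theta$ computable from $\mathcal P$ and $\delta$.
\end{proof}

\end{document}
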